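\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\def\PP{{\mathbf P}}
\def\EE{{\mathbf E}}
\def\eps{\varepsilon}

\begin{document}
\title[Chi-square bound for resampling distributions]{An asymptotic chi-square bound for rate functions of resampling distributions of stable statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Ermakov \cite{Er} proved moderate deviation principles for the bootstrap empirical measure, both conditionally on the data and jointly with the empirical measure. By the joint principle, the sampling error and the resampling error behave as two independent Gaussian elements. Differentiation carries this over to statistical functionals. The rate function of the bootstrap distribution then becomes the quadratic form that defines the Wald confidence ellipsoid. For nondifferentiable statistics this argument is not available, and the bootstrap is often inconsistent \cite{Du, SBW}.

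Our aim is to show that the rate function keeps its chi-square calibration, as an inequality, when differentiability and consistency are both lost.

Let $\widehat\theta$ be an estimator based on i.i.d.\ observations, with values in $R^d$ for a fixed $d$. Let $\widehat\theta^*$ be its value on a random half of the sample, and put
$$
I_n(\theta)=\sup_{t\in R^d}\big\{t'\theta-\log \EE^*\exp(t'\widehat\theta^*)\big\},
$$
where $\EE^*$ is the expectation given the data. We make two assumptions. The distribution of $\widehat\theta^*$ is tight and nondegenerate after some affine normalization, which need not be known. The estimator is \emph{stable}, that is, on this scale no single observation has appreciable influence on the resampling distribution. We prove that there are then nonrandom points $\theta_n$ such that
\begin{equation}\label{intro}
\liminf_{n\to\infty}\PP(2I_n(\theta_n)\le x)\ge \PP(\chi^2_d\le x)\quad\text{for all } x>0 .
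\end{equation}
For Efron's bootstrap \cite{Ef} with resample size $\nu n$, the same holds with $2I_n/(e^\nu-1)$ in place of $2I_n$. The constants are sharp.

There are three reasons to be interested in \eqref{intro}.

First, it gives convex, affine equivariant confidence regions $\{2I_n\le x\}$ that require no derivative, no limit distribution and no knowledge of the rate of convergence. The point $\theta_n$ is the true parameter for equivariant estimators in models with a reflection symmetry, and for cube root estimators with a symmetric limit process. For asymptotically linear estimators with bounded exponential moments, the half-sample region is asymptotically the Wald ellipsoid of the full sample.

Second, the choice of the rate function matters. The Mahalanobis distance and Tukey's depth give the same regions when the resampling distribution is Gaussian. We show that both can undercover the centre of symmetry under our assumptions.

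Third, the proof shows that the picture of two independent Gaussian errors holds for all stable statistics, at the level of convergence in distribution. This reduces \eqref{intro} to Gromov's waist inequality \cite{Gr}. The number $d$ of degrees of freedom comes from a theorem of Borsuk--Ulam type, rather than from the rank of a derivative.

The result has two limitations. Without symmetry, $\theta_n$ comes from an existence argument and need not be the parameter of interest, since our assumptions do not exclude bias. Also, we obtain no rate of convergence. Thus \eqref{intro} covers fixed levels and levels that tend to zero sufficiently slowly, but not an explicit zone of moderate deviations.

For smooth functionals, chi-square calibration is classical for empirical likelihood \cite{Ow}. Likelihoods and depth regions built from bootstrap distributions were studied in \cite{DHW} and \cite{YS}, and subsamples of size proportional to $n$ in \cite{Wu}. Subsampling \cite{PR} dispenses with smoothness, but uses a limit distribution and its rate. Hartigan \cite{Ha} used symmetry to justify subsample intervals for a scalar location parameter. The HulC \cite{KBW} needs only a bound on the median bias, but it uses disjoint batches and does not attain the Wald width. Austern and Syrgkanis \cite{AS} described bootstrap limits for statistics that are close to thrice differentiable functions with small derivatives. A limit involving two independent Brownian motions, with overcoverage of scalar percentile intervals, appears for monotone regression in \cite{GJ}. We know of no earlier sharp chi-square bound for general nondifferentiable vector statistics.

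Section 2 states the bound and shows its accuracy. Section 3 states the Gaussian representation and the waist inequality. Section 4 treats two classes of estimators. The proofs occupy Sections 5--8.

We use the following notation:
\smallskip

-- $|\cdot|$ is the Euclidean norm, $\|\cdot\|_r$ the $L_r$-norm, and $\mathbf 1(A)$ the indicator of $A$;

-- $Z$, with or without indices, is a standard Gaussian vector unless defined otherwise, and $\Phi$ is the standard normal distribution function;

-- $\chi^2_d$ is a chi-square variable with $d$ degrees of freedom;

-- $K(\lambda,\mu)=\int\log(d\lambda/d\mu)\,d\lambda$ is the Kullback--Leibler information;

-- $W_1(\xi,\eta)$ is the infimum of $\EE|\xi-\eta|$ over all couplings of $\xi$ and $\eta$.

\section{Chi-square bound for the rate function}

\subsection{Basic definitions}
Let $X_1,\ldots,X_n$ be i.i.d.\ with distribution $P$ on a measurable space $S$. A resample is $X^*=(X_{J_1},\ldots,X_{J_k})$, where $k/n\to\nu$ and the indices are independent of the data. We consider two schemes:
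\smallskip

-- \emph{bootstrap}: the indices are drawn uniformly with replacement, $0<\nu<\infty$;

-- \emph{subsampling}: they are drawn uniformly without replacement, $0<\nu<1$.
\smallskip

Subsampling with $n=2k$ is called \emph{half-sampling}. Let $M_i$ be the number of times that $i$ is drawn, and let $q_n=\PP(M_1=0)$. Define $\rho,\kappa>0$ by
\begin{equation}\label{kappa}
\rho^2=1-\lim_{n\to\infty} q_n,\qquad \kappa^2=\frac{\rho^2}{1-\rho^2}.
\end{equation}
Thus $\kappa^2=e^\nu-1$ for the bootstrap and $\kappa^2=\nu/(1-\nu)$ for subsampling. We have $\kappa=1$ for half-sampling and for the bootstrap with $\nu=\log 2$.

Let $V:S^k\to R^d$ be measurable and $V^*=V(X^*)$. The objects $S$, $P$, $V$ may depend on $n$, but $d$ is fixed. Denote by $\mu_n$ the conditional distribution of $V^*$ given the data, and by $\bar\mu_n$ its unconditional distribution. Denote by $\mu_{ni}$ its conditional distribution given the data and the event $M_i=0$. This is the resampling distribution for the sample without $X_i$, as in the jackknife-after-bootstrap \cite{Ef2}.

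We call random probability measures $\widehat\mu_n$ an \emph{approximation} of $\mu_n$ if $\int\phi\,d(\widehat\mu_n-\mu_n)\to0$ in probability for every bounded Lipschitz function $\phi$. One example is $\mu_n$ itself. Another is the Monte Carlo approximation, that is, the empirical distribution of values $V^{*1},\ldots,V^{*B_n}$ computed from independent resamples, where $B_n\to\infty$.

\subsection{Rate function}
For a probability measure $\mu$ on $R^d$ put
$$
I_\mu(\theta)=\sup_{t\in R^d}\Big\{t'\theta-\log\int e^{t'v}\,\mu(dv)\Big\}.
$$
By Jensen's inequality,
\begin{equation}\label{gibbs}
I_\mu(\theta)\le K(\lambda,\mu)\quad\text{for every probability measure $\lambda$ with mean $\theta$.}
\end{equation}
The value $I_\mu(\theta)$ does not change if the same invertible affine map is applied to $\mu$ and $\theta$. We may therefore regard $V$ as the centred and normalized estimator, although the confidence region is computed from the original one.

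\subsection{Chi-square bound}
We use the following conditions.
\smallskip

{\bf A.} The sequence $\bar\mu_n$ is tight, and none of its limit points is concentrated on an affine hyperplane.
\smallskip

{\bf B} (stability). For every bounded Lipschitz function $\phi$,
$$
\max_{1\le i\le n}\Big|\int\phi\,d(\mu_{ni}-\mu_n)\Big|\to0\quad\text{in probability.}
$$

{\bf C} (symmetry). There is a measurable involution $\sigma$ of $S$ that preserves $P$ and satisfies $V(\sigma y_1,\ldots,\sigma y_k)=-V(y_1,\ldots,y_k)$.

\begin{theorem}\label{main}
Assume {\rm A} and {\rm B}, and let $\widehat\mu_n$ be an approximation of $\mu_n$. Then there are nonrandom $\theta_n\in R^d$ such that
\begin{equation}\label{wilks}
\lim_{n\to\infty}\ \sup_{x\ge0}\Big[\PP(\chi^2_d\le x)-\PP\big(2I_{\widehat\mu_n}(\theta_n)\le\kappa^2x\big)\Big]_+=0 .
\end{equation}
If {\rm C} also holds, then one can take $\theta_n=0$.
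\end{theorem}

Stability follows from a condition on the estimator alone. Let $X^*_{-l}$ be the resample without its $l$th entry.
\smallskip

{\bf B1.} There are measurable maps $V^-:S^{k-1}\to R^d$ such that
$$\max_{1\le l\le k}|V(X^*)-V^-(X^*_{-l})|\to0\quad\text{in probability.}$$

\begin{lemma}\label{stab}
Condition {\rm B1} implies {\rm B}.
\end{lemma}

No rate is required in B1. For half-sampling, $X^*$ is an ordinary i.i.d.\ sample of size $n/2$. Then B1 only asks that the largest leave-one-out change be of smaller order than the spread of the estimator.

\medskip\noindent{\bf Remark.} For $c>0$ we have $I_{\mu_n}(\theta)\ge c|\theta|-\log\int e^{c|v|}\mu_n(dv)$. Suppose that $\sup_n\EE e^{c|V^*|}<\infty$ for some $c>0$, and take $\widehat\mu_n=\mu_n$. Then the regions $\{2I_{\mu_n}\le\kappa^2x\}$ are bounded in probability and the points $\theta_n$ are bounded. In the original coordinates, the regions shrink at the rate of the estimator.

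\subsection{Accuracy of the bound}

\begin{theorem}\label{sharp}
{\rm(i)} For both schemes and all $\nu$ and $d$, there is a statistic satisfying {\rm A, B1, C} such that, for all nonrandom $\theta_n$ and all $x>0$,
$$
\limsup_{n\to\infty}\PP\big(2I_{\mu_n}(\theta_n)\le\kappa^2x\big)\le\PP(\chi^2_d\le x).
$$

{\rm(ii)} Consider half-sampling with a fixed $P$. Suppose that
$$V(X_1,\ldots,X_k)=k^{-1/2}\sum_{l=1}^kf(X_l)+o_P(1),$$
where $f$ is fixed and $f(X_1)$ has zero mean and identity covariance matrix. Put $Z_n=n^{-1/2}\sum_{i=1}^nf(X_i)$. Let $\widehat\mu_n$ be the Monte Carlo approximation with $B_n\to\infty$ sufficiently slowly. Alternatively, let $\widehat\mu_n=\mu_n$ and $\sup_n\EE e^{t'V^*}<\infty$ for all $t$. Then
$$
2I_{\widehat\mu_n}(\theta)-|\sqrt2\,\theta-Z_n|^2\to0
$$
in probability, uniformly in $\theta$ on compact sets.
\end{theorem}

In part (ii), $V$ is the estimation error multiplied by $\sqrt k$. Hence $|\sqrt2\,\theta-Z_n|^2$ is the Wald statistic for all $n$ observations.

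Tukey's depth $D_\mu(\theta)$ is the infimum of $\mu(H)$ over closed half-spaces $H$ containing $\theta$. If $\mu$ is Gaussian, the sets $\{2I_\mu\le r^2\}$ and $\{D_\mu\ge\Phi(-r)\}$ both equal the Mahalanobis ellipsoid of radius $r$. The second set is the multivariate form of the percentile interval.

\begin{theorem}\label{neg}
Consider half-sampling.

{\rm(i)} There is a statistic satisfying {\rm A} for which \eqref{wilks}, with $\widehat\mu_n=\mu_n$, fails for every sequence $\theta_n$.

{\rm(ii)} For $d=1$ there is a statistic satisfying {\rm A, B1, C} such that $0$ lies within $r$ standard deviations of the mean of $\mu_n$ with limiting probability $r/\sqrt{1+r^2}$. For $r=1.96$ this is less than $0.9$.

{\rm(iii)} For $d=2$ and each $r>0$ there is a statistic satisfying {\rm A, B1, C} such that
$$
\limsup_{n\to\infty}\PP\big(D_{\mu_n}(0)\ge\Phi(-r)\big)<\PP(\chi^2_2\le r^2).
$$
\end{theorem}

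\section{Gaussian representation of resampling distributions}

\subsection{Representation theorem}
For a function $F$ on $R^N$ define
$$
T_\rho F(z)=\EE F\big(\rho z+\sqrt{1-\rho^2}\,Z\big).
$$
Here $z$ stands for the sampling error and $Z$ for the resampling error. Let $\Delta\subset R^{p+1}$ be the simplex of probability vectors $(u_0,\ldots,u_p)$. A partition $C_0,\ldots,C_p$ of $R^d$ is \emph{symmetric} if $-C_j=C_{\pi(j)}$ for a permutation $\pi$.

\begin{theorem}\label{rep}
Assume {\rm B}, and let $\bar\mu_n$ converge weakly to $\bar\mu$. Let $C_0,\ldots,C_p$ be a Borel partition of $R^d$ with $\bar\mu(\partial C_j)=0$, and put $U_n=(\mu_n(C_j))_{j=0}^p$. Then there are integers $N_n$ and Borel maps $F_n:R^{N_n}\to\Delta$ such that
\begin{equation}\label{repr}
W_1\big(U_n,\,T_\rho F_n(Z)\big)\to0 .
\end{equation}
If {\rm C} holds and the partition is symmetric, one can also ensure that
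\begin{equation}\label{equi}
F_{n,j}(O_nz)=F_{n,\pi(j)}(z),\quad 0\le j\le p,
\end{equation}
where $O_n$ changes the signs of some of the coordinates.
\end{theorem}

The proof follows the method of the invariance principle of Mossel, O'Donnell and Oleszkiewicz \cite{MOO}, in its vector form \cite{IM}. It also uses the passage from symmetric statistics to Wiener chaos due to Dynkin and Mandelbaum \cite{DM}. In our setting the sample space is arbitrary and the kernels depend on $n$, so the observations need not be hypercontractive. We use instead an $L_3$ estimate that follows from B.

\subsection{Waist inequality}

\begin{theorem}[Gromov]\label{waist}
Let $g:R^N\to R^d$ be bounded and continuous. There is $\theta\in R^d$ such that
$$
\PP\big({\rm dist}(Z,g^{-1}(\theta))\le r\big)\ge\PP(\chi^2_d\le r^2)\quad\text{for all } r\ge0 .
$$
If $g$ is odd, one can take $\theta=0$.
\end{theorem}

This theorem is known. See \cite{Gr, Kl1}, and \cite{AHK} for odd maps. We need both assertions in exactly this form, and Section 6 gives a short proof of the two together. Its topological step is Gromov's (see also \cite{Me}). The usual convex partitions are replaced by a discrete form of Eldan's stochastic localization \cite{El}, a method that Klartag \cite{Kl2} applied to complex-analytic sets.

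\section{Confidence regions for nonregular estimators}

\subsection{Equivariant estimators}
Condition C holds for every affine equivariant location estimator, centred at the true value, when $P$ is centrally symmetric.

It also holds in the regression model $y=x'\beta+e$ if the conditional distribution of $e$ given $x$ is symmetric. Take $\sigma(x,y)=(x,2x'\beta-y)$ and any estimator that is regression equivariant and odd in the responses. Under A and B, Theorem \ref{main} then gives a confidence region for any $d$ coordinates of $\beta$. The number of nuisance coordinates may grow with $n$.

\medskip\noindent{\bf Example.} Consider least squares and half-sampling. Let $x$ be standard Gaussian of dimension $(\gamma+o(1))k$, where $0<\gamma<1$. Let the errors be conditionally symmetric, with conditional variances bounded below and conditional fourth moments bounded above. They may be heteroscedastic.

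The first $d$ coordinates of $\sqrt k(\widehat\beta-\beta)$ form $V=\sum_lw_le_l$, where $\sum_l w_lw_l'\to(1-\gamma)^{-1}{\rm Id}$ in probability. Rotation invariance gives $\max_l|w_l|=O_P(\sqrt{\log k/k})$. So A follows from Lyapunov's theorem, applied conditionally on the design.

Deleting the $l$th observation changes $V$ by $w_l\widehat e_l/(1-h_l)$. The residuals $\widehat e_l$ have bounded fourth moments, so $\max_l|\widehat e_l|=O_P(k^{1/4})$. The leverages $h_l$ are beta distributed and $\max_l h_l\to\gamma$ in probability. Hence B1 holds.

\subsection{Cube root estimators}
It is enough that the symmetry hold in a Gaussian limit. Let $\zeta,\zeta^1,\zeta^2,\ldots$ be independent infinite sequences of i.i.d.\ standard normal variables.
\smallskip

{\bf D.} There are $\rho\in(0,1)$ and a Borel map $\psi:R^\infty\to R^d$ such that, for each fixed $B$,
$$
(V^{*b})_{b=1}^B\ \Rightarrow\ \big(\psi(\rho\zeta+\sqrt{1-\rho^2}\,\zeta^b)\big)_{b=1}^B .
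$$
Moreover, $\psi(O\zeta)=-\psi(\zeta)$ a.s., where $O$ changes the signs of some of the coordinates.

\begin{theorem}\label{lim}
Assume {\rm A} and {\rm D}. Then \eqref{wilks} holds for every approximation $\widehat\mu_n$, with $\theta_n=0$ and with $\kappa^2=\rho^2/(1-\rho^2)$ for the $\rho$ of condition {\rm D}.
\end{theorem}

\noindent{\bf Example.} Let $\widehat\theta_k$ maximize $\sum_{l\le k}g(X_l,\cdot)$, and let $V=k^{1/3}(\widehat\theta_k-\theta_0)$. As in Kim and Pollard \cite{KP}, suppose that $V=O_P(1)$ and that
$$
k^{-1/3}\sum_{l=1}^k\big[g(X_l,\theta_0+tk^{-1/3})-g(X_l,\theta_0)\big]\ \Rightarrow\ G(t)-\tfrac12t'Ht
$$
in the topology of locally uniform convergence. Here $G$ is a continuous centred Gaussian process, $G(c\,\cdot)$ is distributed as $\sqrt c\,G$ for $c>0$, and the limit process has a unique maximizer. Suppose also that this maximizer is not concentrated on a hyperplane and that $G(-\,\cdot)$ is distributed as $G$. The last assumption holds whenever $G$ has stationary increments, as it does for the maximum score estimator.

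Then half-sampling satisfies A and D with $\kappa=1$. Indeed, $B$ half-samples divide the data into $2^B$ independent groups of sizes $(a+o_P(1))k$, where $a=2^{1-B}$. By scaling, each group contributes a copy of $\sqrt a\,G(t)-\frac a2t'Ht$ in the limit. So the Gaussian parts of the $B$ criteria have the joint distribution of $(G^0+G^b)/\sqrt2$, $1\le b\le B$, with independent copies $G^0,\ldots,G^B$ of $G$. The argmax theorem gives the joint convergence of the maximizers. Finally, the even and odd parts of $G$ are independent. Take for $\zeta$ orthonormal bases of the Gaussian spaces they span, and let $O$ change the sign of the odd part.

\section{Proofs of Lemma \ref{stab} and Theorem \ref{rep}}

\begin{proof}[Proof of Lemma \ref{stab}]
We may assume that $|\phi(v)-\phi(w)|\le\min(1,|v-w|)$. Let $\omega$ be the minimum of $1$ and the quantity in B1. Fix $i$ and, for the possible values $r$ of $M_i$, put
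$$
m_r=\EE^*[\phi(V^*)\mid M_i=r],\qquad \omega_r=\EE^*[\omega\mid M_i=r].
$$
Take the indices conditioned on $M_i=r$, and overwrite by $i$ one uniformly chosen index different from $i$. The result has the conditional distribution given $M_i=r+1$. The two resamples coincide after the changed entry is deleted. Hence $|m_{r+1}-m_r|\le\omega_r+\omega_{r+1}$.

The distribution of $M_i$ is binomial or Bernoulli, hence log-concave. Therefore $\PP(M_i\ge r)\le\PP(M_i=r)/q_n$, and
$$
\Big|\int\phi\,d(\mu_n-\mu_{ni})\Big|=\Big|\sum_r\PP(M_i>r)(m_{r+1}-m_r)\Big|
\le2\sum_r\PP(M_i\ge r)\,\omega_r\le\frac2{q_n}\EE^*\omega .
$$
The right-hand side does not depend on $i$, and its expectation tends to zero.
\end{proof}

We turn to Theorem \ref{rep}. For a function $Y$ of the data put $L_iY=Y-\EE[Y\mid X_l,\ l\ne i]$.

\begin{lemma}\label{lyap}
We have $n\|L_1U_n\|_3^3\to0$.
\end{lemma}

\begin{proof}
Fix $C=C_j$ and put $a_i=\mu_{ni}(C)-\mu_n(C)$. There are bounded Lipschitz functions $\phi_-\le\mathbf 1(C)\le\phi_+$ with $\int(\phi_+-\phi_-)\,d\bar\mu$ arbitrarily small, and
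$$
|a_i|\le\max_\pm\Big|\int\phi_\pm\,d(\mu_{ni}-\mu_n)\Big|+\int(\phi_+-\phi_-)\,d\mu_n .
$$
Hence B gives $\EE\max_i|a_i|\to0$.

Next, $q_na_i$ is the conditional covariance of $\mathbf 1(V^*\in C)$ and $\mathbf 1(M_i=0)$. In both schemes the indicators $\mathbf 1(M_i=0)$ are exchangeable and have nonpositive covariances. So their covariance matrix has norm at most $1/2$. By the Cauchy--Schwarz inequality, $\sum_ia_i^2\le q_n^{-2}$.

It follows that $\sum_i\EE|a_i|^3\to0$. Since $\mu_{ni}$ does not depend on $X_i$, we have $\|L_i\mu_n(C)\|_3=\|L_ia_i\|_3\le2\|a_i\|_3$. The lemma follows by exchangeability.
\end{proof}

\emph{Reduction to a $U$-statistic on a finite space.} For subsampling, $U_n$ is a $U$-statistic of order $m=k$ with a symmetric kernel $h:S^m\to\Delta$.

For the bootstrap put $m=\lceil n(1-q_n)+n^{3/4}\rceil$. The number of distinct indices has mean $n(1-q_n)$ and variance at most $n/4$. So it exceeds $m$ with probability at most $n^{-1/2}$. Conditioning on the opposite event changes $U_n$ by at most $2n^{-1/2}$, which affects neither \eqref{repr} nor Lemma \ref{lyap}. After this conditioning, complete the set of drawn indices at random to a set of size $m$. This set is uniformly distributed. Averaging first over resamples given this set, we again obtain a $U$-statistic with a symmetric kernel $h:S^m\to\Delta$.

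In both cases $m/n\to\rho^2$. In the symmetric case $h_j(\sigma y_1,\ldots,\sigma y_m)=h_{\pi(j)}(y_1,\ldots,y_m)$.

For each $n$ there is a finite $\sigma$-field $\mathcal A$ on $S$ such that $\|h-\EE[h\mid\mathcal A^{\otimes m}]\|_3\le1/n$. In the symmetric case we take it invariant under the involution. Replacing $h$ by this conditional expectation changes $U_n$ by at most $1/n$ in $L_3$ and preserves all the properties above. We may therefore assume that $S$ is finite and that all its points have positive mass.

\smallskip
\emph{Hoeffding decomposition.} Let $e=(e_1,\ldots,e_N)$ be an orthonormal basis of the centred functions in $L_2(P)$, and put $\xi_i=e(X_i)$. In the symmetric case choose each $e_s$ even or odd under $\sigma$, so that $e(\sigma y)=Oe(y)$ for a change of signs $O$.

There are unique symmetric $j$-linear maps $a_j:(R^N)^j\to R^{p+1}$ such that, with
$$
Q_{lj}(z_1,\ldots,z_l)=l^{-j/2}\sum_{i_1,\ldots,i_j\le l\ \text{distinct}}a_j(z_{i_1},\ldots,z_{i_j}),
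$$
the Hoeffding decomposition of $h(X_1,\ldots,X_m)$ is $\sum_{j=0}^mQ_{mj}(\xi)$. Write $(l)_j=l!/(l-j)!$, and let $|a_j|$ be the Hilbert--Schmidt norm. Then
$$
\|Q_{lj}(\xi)\|_2^2=j!\,|a_j|^2(l)_j/l^j,\qquad \sum_j\|Q_{mj}(\xi)\|_2^2\le1 .
$$
Averaging over subsets of size $m$ gives
\begin{equation}\label{hoef}
U_n=\sum_{j=0}^mc_{nj}Q_{nj}(\xi),\qquad c_{nj}=\Big(\frac nm\Big)^{j/2}\frac{(m)_j}{(n)_j}\to\rho^j ,
\end{equation}
and
\begin{equation}\label{tail}
\|c_{nj}Q_{nj}(\xi)\|_2^2=\frac{(m)_j}{(n)_j}\|Q_{mj}(\xi)\|_2^2\le\Big(\frac mn\Big)^j\|Q_{mj}(\xi)\|_2^2 .
\end{equation}

Let $H_j(z)$ be the projection of the polynomial $a_j(z,\ldots,z)$ on the $j$th Wiener chaos. The $H_j$ are orthogonal, $\|H_j(Z)\|_2^2=j!\,|a_j|^2$, and $T_\rho H_j=\rho^jH_j$. In particular, for each fixed $D$,
\begin{equation}\label{norm}
\sum_{j\le D}\|H_j(Z)\|_2^2\le1+o(1).
\end{equation}

\begin{lemma}\label{inv}
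Fix $D$ and real numbers $b_0,\ldots,b_D$. For $l=m$ and for $l=n$,
$$
W_1\Big(\sum_{j\le D}b_jQ_{lj}(\xi),\ \sum_{j\le D}b_jH_j(Z)\Big)\to0 .
$$
\end{lemma}

\begin{proof}
We use a theorem of Bourgain \cite{Bo} (see also \cite{Kw}): on any product probability space, the projection on the Hoeffding component of order $j$ has norm in $L_3$ bounded by a constant depending only on $j$.

This projection commutes with $L_1$. So Lemma \ref{lyap} and \eqref{hoef} give $n\|L_1Q_{nj}(\xi)\|_3^3\to0$. Also
$$L_1Q_{mj}(\xi)=(n/m)^{j/2}\,\EE[L_1Q_{nj}(\xi)\mid X_1,\ldots,X_m].$$
Put $Q=\sum_{j\le D}b_jQ_{lj}$, and let $Q^{(i)}$ be the sum of the terms of $Q$ that contain $z_i$. Then $Q^{(i)}(\xi)=L_iQ(\xi)$. Hence, for both values of $l$,
\begin{equation}\label{third}
\sum_{i=1}^l\EE|Q^{(i)}(\xi)|^3\to0 .
\end{equation}

Replace $\xi_1,\ldots,\xi_l$ one at a time by independent standard Gaussian vectors $Z_1,\ldots,Z_l$. The polynomial $Q$ is affine in each argument, and $\xi_i$ and $Z_i$ have the same first two moments. Let $\phi$ be a smooth function with compact support. By Taylor's formula, the $i$th replacement changes $\EE\phi(Q)$ by at most a constant times the sum of the values of $\EE|Q^{(i)}|^3$ just before and just after it.

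To bound these values, condition on the arguments not yet replaced. By Gaussian hypercontractivity, the conditional third moment is at most a constant, depending only on $D$ and $p$, times the conditional second moment to the power $3/2$. The conditional second moment does not change if the Gaussian arguments are replaced back by the original ones. By Jensen's inequality, each value is therefore at most a constant times $\EE|Q^{(i)}(\xi)|^3$.

Thus \eqref{third} gives $\EE\phi(Q(\xi))-\EE\phi(Q(Z_1,\ldots,Z_l))\to0$. Both sequences take values in $R^{p+1}$ and are bounded in $L_2$. So their $W_1$-distance tends to zero.

Finally put $Z=l^{-1/2}\sum_i Z_i$, and expand $H_j(Z)$ in Hermite polynomials of $Z_1,\ldots,Z_l$. The terms that involve $j$ distinct vectors add up to $Q_{lj}(Z_1,\ldots,Z_l)$. The remaining terms are orthogonal to them. Their sum has squared norm $j!\,|a_j|^2(1-(l)_j/l^j)$, which tends to zero by \eqref{norm}.
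\end{proof}

\begin{proof}[Proof of Theorem \ref{rep}]
Fix $s\in(0,1)$ and $D$. Replace each argument of $h$ by an independent copy with probability $1-s$, independently for different arguments. The conditional expectation of the result is $\sum_js^jQ_{mj}(\xi)$, so this sum takes values in $\Delta$. Its terms with $j>D$ have total $L_2$-norm at most $s^D$.

Put $H=\sum_{j\le D}s^jH_j$, and let $F(z)$ be the point of $\Delta$ nearest to $H(z)$. The distance to $\Delta$ is a Lipschitz function, so Lemma \ref{inv} with $l=m$ gives $\|F(Z)-H(Z)\|_1\le s^D+o(1)$. Hence
$$
\|T_\rho F(Z)-T_\rho H(Z)\|_1\le s^D+o(1).
$$
Since $\rho^j(1-s^j)\le(1-s)/(1-\rho)$, it follows from \eqref{norm} that
$$
\Big\|T_\rho H(Z)-\sum_{j\le D}\rho^jH_j(Z)\Big\|_2\le\frac{1-s}{1-\rho}+o(1).
$$
By \eqref{hoef}, \eqref{tail} and Lemma \ref{inv} with $l=n$,
$$
W_1\Big(U_n,\sum_{j\le D}\rho^jH_j(Z)\Big)\le\rho^D+o(1).
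$$
The sum of these three bounds is arbitrarily small for large $n$, if we first take $s$ close to $1$ and then $D$ large. A diagonal choice of $s$ and $D$ gives \eqref{repr}.

In the symmetric case, the uniqueness of the $a_j$ shows that $H(Oz)$ is obtained from $H(z)$ by the permutation $\pi$ of coordinates. The nearest point map commutes with this permutation. This gives \eqref{equi}.
\end{proof}

\section{Proof of Theorem \ref{waist}}

Adding variables on which $g$ does not depend, we may assume that $N>d$. Let $E_1,E_2,\ldots$ run periodically through the $L=\binom N{d+1}$ coordinate subspaces of dimension $d+1$. Fix $\eps\in(0,1)$ and a multiple $m$ of $L$.

Consider the full binary tree of depth $m$. A \emph{labelling} assigns a unit vector $u_v\in E_j$ to each vertex $v$ of depth $j\ge1$, so that siblings have opposite labels. Given a labelling, put $x=0$ and $\Sigma={\rm Id}$ at the root. For a vertex $v$ with parent $w$ put
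$$
x_v=x_w+\eps\,\Sigma_wu_v,\qquad \Sigma_v=\Sigma_w-\eps^2\,\Sigma_wu_vu_v'\Sigma_w .
$$
By induction, $0\le\Sigma_v\le\Sigma_w\le{\rm Id}$.

\begin{lemma}\label{bu}
There is a labelling for which $g(x_t)$ is the same at all leaves $t$. If $g$ is odd, there is one for which this common value is $0$.
\end{lemma}

\begin{proof}
We use a standard fact of intersection theory modulo $2$. Suppose that a vector bundle over a closed manifold has rank equal to the dimension of the manifold. If some smooth section has exactly one zero, and this zero is nondegenerate, then every continuous section has a zero.

The labellings form the manifold $\mathcal M=(S^d)^{2^m-1}$, where $S^d$ is the unit sphere of dimension $d$. The automorphism group $\Gamma$ of the tree has order $2^{2^m-1}$ and acts on $\mathcal M$ by permuting labels. The action is free, because a nontrivial automorphism sends some vertex to its sibling.

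The group acts in the same way on the linear space $\mathcal V$ of all assignments of vectors in $R^d$ to the nonroot vertices, with opposite vectors at siblings. We have $\dim\mathcal V=\dim\mathcal M$. Equivariant maps $\mathcal M\to\mathcal V$ are the sections of the bundle $(\mathcal M\times\mathcal V)/\Gamma$ over $\mathcal M/\Gamma$.

Deleting the last of the $d+1$ coordinates of each label is an equivariant map. It has $2^{2^m-1}$ zeros, all nondegenerate, and they form one orbit. So every continuous equivariant map has a zero. Apply this to
$$
\Psi_v=\sum_{t\succeq v}g(x_t)-\sum_{t\succeq\tilde v}g(x_t),
$$
where $\tilde v$ is the sibling of $v$, and $t\succeq v$ runs over the leaves of the subtree at $v$. If $\Psi=0$, induction from the leaves upwards shows that all $g(x_t)$ are equal.

Now let $g$ be odd. Remove one child of the root together with its descendants, and denote the other child by $o$. Define $\Psi_o=\sum_{t\succeq o}g(x_t)$, and keep the definition of $\Psi_v$ below $o$. Take for $\Gamma$ the product of the automorphism group of the remaining tree and $\{\pm1\}$. The element $-1$ changes the signs of all labels and acts on $\mathcal V$ as $-{\rm Id}$. It preserves all $\Sigma_v$ and changes the signs of all $x_v$, so $\Psi$ is equivariant.

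There are now $2^{m-1}$ spheres, and $\Gamma$ acts freely and has order $2^{2^{m-1}}$. The same argument gives a zero of $\Psi$. At this zero all $g(x_t)$ are equal and have sum $0$. It remains to restore the removed half of the tree with the opposite labels.
\end{proof}

Take the labelling of Lemma \ref{bu}, and denote the common value by $\theta_\eps$. Let $(x_j,\Sigma_j)_{j=0}^m$ be the values along a uniformly random path from the root to a leaf. Put $Y=x_m+\Sigma_m^{1/2}Z$, with $Z$ independent of the path.

We first show that $Y$ is nearly standard Gaussian. Fix $y\in R^N$ with $\eps|y|\le1$, and put $b_j=|y'(x_{j+1}-x_j)|$. This number is determined by the first $j$ steps, and $b_j\le\eps|y|$. Moreover $\sum_jb_j^2=y'({\rm Id}-\Sigma_m)y\le|y|^2$.

Let $\varphi_j=\exp(iy'x_j-y'\Sigma_jy/2)$. The conditional expectation of $\varphi_{j+1}$ given the first $j$ steps is $\varphi_j\,e^{b_j^2/2}\cos b_j$. Since $|e^{b^2/2}\cos b-1|\le b^4$ for $|b|\le1$, we get
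$$
\big|\EE e^{iy'Y}-e^{-|y|^2/2}\big|=|\EE\varphi_m-\varphi_0|\le\EE\sum_jb_j^4\le\eps^2|y|^4 .
$$
This bound does not depend on $m$.

Next we show that $\Sigma_m$ is close to a matrix of rank at most $d$. Let $E$ be one of the $L$ subspaces, and let $b$ be the minimum of $u'\Sigma_mu$ over unit vectors $u\in E$. There are $m/L$ steps with a label $u\in E$. At each of them the trace decreases by $\eps^2|\Sigma_ju|^2\ge\eps^2b^2$. Hence $b^2\le NL/(\eps^2m)$.

The principal minor of $\Sigma_m$ corresponding to $E$ is at most $b$. The sum of the $L$ principal minors of order $d+1$ is at least the product of the $d+1$ largest eigenvalues. Thus, if $m=m(\eps)$ is large enough, the $(d+1)$th largest eigenvalue of $\Sigma_m$ is at most $\eps$ on every path. Then $|Y-x_m|^2$ is stochastically smaller than $\chi^2_d+\eps\chi^2_{N-d}$, with independent summands.

Let $\eps\to0$ along a subsequence on which $\theta_\eps\to\theta$ and the tight pairs $(Y,x_m)$ converge in distribution to a pair $(Z,x)$. Then $Z$ is standard Gaussian, $g(x)=\theta$ a.s., and $|Z-x|^2$ is stochastically smaller than $\chi^2_d$. For odd $g$ we have $\theta=0$. \hfill$\square$

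\section{Proofs of Theorems \ref{main} and \ref{lim}}

\begin{lemma}\label{gauss}
Let $F:R^N\to\Delta$ be Borel and $u=T_\rho F$. For $J\subset\{0,\ldots,p\}$ put $u_J=\sum_{j\in J}u_j$. Then

{\rm(i)} $K(u(y),u(z))\le\kappa^2|y-z|^2/2$;

{\rm(ii)} $u_J(y)\le\Phi\big(\Phi^{-1}(u_J(z))+\kappa|y-z|\big)$;

{\rm(iii)} for any $a,\beta,R>0$ there is $\delta>0$, depending only on $a,\beta,R,\kappa$, such that $\EE u_J(Z)\ge a$ implies
$$\PP\Big(\inf_{|y-Z|\le R}u_J(y)\ge\delta\Big)\ge1-\beta .$$
\end{lemma}

\begin{proof}
The vectors $u(y)$ and $u(z)$ are the images, under the Markov kernel $F$, of the normal distributions with means $\rho y$, $\rho z$ and covariance $(1-\rho^2){\rm Id}$. So (i) is the data processing inequality and (ii) is the Neyman--Pearson lemma.

In (iii) we may assume that $u_J\not\equiv1$. Then $f=\Phi^{-1}(u_J)$ is finite and $\kappa$-Lipschitz by (ii). The Gaussian Poincar\'e inequality gives ${\rm Var}\,f(Z)\le\kappa^2$. Since $\PP(u_J(Z)\ge a/2)\ge a/2$, Chebyshev's inequality gives $\EE f(Z)\ge\Phi^{-1}(a/2)-\kappa\sqrt{2/a}$. By a second application of Chebyshev's inequality, we may take
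$$\delta=\Phi\big(\Phi^{-1}(a/2)-\kappa(\sqrt{2/a}+\beta^{-1/2}+R)\big).\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Denote by $\tau_n(\theta)$ the supremum in \eqref{wilks} at the point $\theta$. We must show that $\inf_\theta\tau_n(\theta)\to0$, and that $\tau_n(0)\to0$ under C. Passing to subsequences, we may assume that $\bar\mu_n$ converges weakly to $\bar\mu$. Under C, the measure $\bar\mu$ is symmetric.

Fix $\beta\in(0,1)$ and $R>0$. The chi-square distribution function is uniformly continuous. So it suffices to find, for all large $n$, a point $\theta_n$, equal to $0$ under C, such that
\begin{equation}\label{goal}
\PP\big(2I_{\widehat\mu_n}(\theta_n)\le\kappa^2r^2+\beta\big)\ge\PP(\chi^2_d\le r^2)-3\beta,\qquad 0\le r\le R .
\end{equation}

\emph{Choice of the partition.} By A, the support of $\bar\mu$ contains $d+1$ affinely independent points. Take small disjoint closed balls $D_0,\ldots,D_d$ around them. There is a constant $c_0$ with the following property. For any $y_l\in D_l$ and any $z\in R^d$, there are real numbers $\alpha_0,\ldots,\alpha_d$ with
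\begin{equation}\label{aff}
\sum_l\alpha_l=0,\qquad\sum_l\alpha_ly_l=z,\qquad|\alpha_l|\le c_0|z| .
\end{equation}

Let $\eps\in(0,\beta)$; it will be chosen small at the end. Take a partition $C_0,\ldots,C_p$ into $\bar\mu$-continuity sets such that $\bar\mu(C_0)<\eps$, and each $C_j$ with $j\ge1$ has positive measure and diameter at most $\eps$. To obtain it, cover a large ball by finitely many small balls with null boundaries, and add their reflections under C. Take the atoms that they generate, and put the exterior and the null atoms in $C_0$. Under C this partition is symmetric and $\pi(0)=0$.

For $j\ge1$ let $v_j$ be the mean of $\bar\mu(\cdot\mid C_j)$. Put
$$J_l=\{j\ge1:C_j\subset D_l\},\qquad A_l=\bigcup_{j\in J_l}C_j.$$
For small $\eps$, the set $A_l\cup C_0$ contains the ball concentric with $D_l$ and of half its radius. Hence, for all small $\eps$, we have $\bar\mu(A_l)>a$ with $a>0$ independent of $\eps$.

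\emph{Choice of $\theta_n$.} Apply Theorem \ref{rep} and write $u=T_\rho F_n$. On an extension of the probability space there are standard Gaussian vectors $Z=Z_n$ with $\EE|U_n-u(Z)|\to0$. Approximating indicators by Lipschitz functions as in Lemma \ref{lyap}, we get
\begin{equation}\label{close}
\widehat\mu_n(C_j)-u_j(Z)\to0\ \text{ in probability},\qquad \EE u_j(Z)\to\bar\mu(C_j).
\end{equation}
For large $n$ the functions $u_1,\ldots,u_p$ are positive everywhere. So
$$
g(z)=\frac{\sum_{j\ge1}u_j(z)v_j}{1-u_0(z)}
$$
is a bounded continuous map into $R^d$. By Theorem \ref{waist}, there is $\theta_n$ such that $\varrho={\rm dist}(Z,g^{-1}(\theta_n))$ satisfies
\begin{equation}\label{dist}
\PP(\varrho\le r)\ge\PP(\chi^2_d\le r^2),\qquad r\ge0 .
\end{equation}
Under C we have $v_{\pi(j)}=-v_j$, so \eqref{equi} gives $g(O_nz)=-g(z)$. If we fix the coordinates that $O_n$ does not change, then $g$ is odd in the others. The odd case of Theorem \ref{waist} and Fubini's theorem give \eqref{dist} with $\theta_n=0$.

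\emph{A good event.} Take $\delta$ from Lemma \ref{gauss}(iii) for the parameters $a$, $\beta/(d+1)$, $R$. It does not depend on $\eps$ or $n$. Let $\Omega_n$ be the event on which
\smallskip

(a) $u_{J_l}(y)\ge\delta$ for all $l$ and all $y$ with $|y-Z|\le R$;

(b) $u_0(Z)\le\eps/\beta$;

(c) $\widehat\mu_n(C_j)\ge e^{-\eps}u_j(Z)$ for $1\le j\le p$.
\smallskip

For large $n$, (a) fails with probability at most $\beta$. By Markov's inequality, so does (b). By Lemma \ref{gauss}(iii), each $u_j(Z)$ with $j\ge1$ is bounded away from zero in probability. So (c) holds with probability tending to one, by \eqref{close}. Thus $\PP(\Omega_n)\ge1-3\beta$ for large $n$.

\emph{A measure with mean close to $\theta_n$.} Suppose that $\Omega_n$ occurs and $\varrho\le R$. Take $y$ with $g(y)=\theta_n$ and $|y-Z|=\varrho$, and put $w=u(y)$. By (b) and Lemma \ref{gauss}(ii),
$$w_0\le\eps_1:=\Phi\big(\Phi^{-1}(\eps/\beta)+\kappa R\big).$$
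Define the probability measure
$$
\lambda=\sum_{j\ge1}\frac{w_j}{1-w_0}\,\widehat\mu_n(\cdot\mid C_j).
$$
Its mean is within $\eps$ of $g(y)=\theta_n$. Using (b), (c), Lemma \ref{gauss}(i) and the inequality $w_0\log(u_0(Z)/w_0)\le u_0(Z)$, we obtain
\begin{equation}\label{kl}
\begin{split}
K(\lambda,\widehat\mu_n)&\le\frac1{1-w_0}\sum_{j\ge1}w_j\log\frac{w_j}{u_j(Z)}+\log\frac1{1-w_0}+\eps\\
&\le\frac{\kappa^2\varrho^2/2+\eps/\beta}{1-\eps_1}+\log\frac1{1-\eps_1}+\eps .
\end{split}
\end{equation}

\emph{Correction of the mean.} By (a), $\lambda(A_l)\ge\delta$. Apply \eqref{aff} with $y_l$ equal to the mean of $\lambda(\cdot\mid A_l)$, and with $z$ equal to $\theta_n$ minus the mean of $\lambda$. Put
$$\lambda'=\lambda+\sum_l\alpha_l\,\lambda(\cdot\mid A_l).$$
Then $|d\lambda'/d\lambda-1|\le\eta:=c_0\eps/\delta$. For small $\eps$, $\lambda'$ is therefore a probability measure with mean $\theta_n$. Since $\int|\log(d\lambda/d\widehat\mu_n)|\,d\lambda\le K(\lambda,\widehat\mu_n)+1$, it follows from \eqref{gibbs} that
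\begin{equation}\label{kl2}
I_{\widehat\mu_n}(\theta_n)\le K(\lambda',\widehat\mu_n)\le(1+\eta)K(\lambda,\widehat\mu_n)+2\eta .
\end{equation}

The numbers $\eps_1$ and $\eta$ do not depend on $n$ and tend to zero with $\eps$. By \eqref{kl} and \eqref{kl2}, we can fix $\eps$ so that $2I_{\widehat\mu_n}(\theta_n)\le\kappa^2\varrho^2+\beta$ on $\Omega_n\cap\{\varrho\le R\}$. Together with \eqref{dist}, this proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lim}]
Conditions B and C entered the preceding proof only through the symmetry of $\bar\mu$ and through \eqref{repr} and \eqref{equi} for symmetric partitions. We check these under D.

The limit $\bar\mu$ is the distribution of $\psi(\zeta)$, which is symmetric. Put $F=(\mathbf 1(\psi\in C_j))_{j=0}^p$. The mixed moments of $U_n$ are the probabilities $\PP(V^{*1}\in C_{j_1},\ldots,V^{*B}\in C_{j_B})$. By D they converge to the mixed moments of $T_\rho F(\zeta)$. All these vectors lie in $\Delta$, so $W_1(U_n,T_\rho F(\zeta))\to0$.

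The functions $F_n=\EE[F(\zeta)\mid\zeta_1,\ldots,\zeta_n]$ converge to $F$ in $L_2$, and $T_\rho$ is a contraction. This gives \eqref{repr}. They satisfy \eqref{equi} almost everywhere, which suffices because only $T_\rho F_n$ is used.
\end{proof}

\section{Proofs of Theorems \ref{sharp} and \ref{neg}}

We begin with a family of examples. Let $X_i$ be standard Gaussian in $R^N$, with $N$ fixed, and put $Z_n=n^{-1/2}\sum_iX_i$. Let $Y^*$ be the sum of the distinct entries of $X^*$, divided by the square root of their number. Put $V^*=\psi(Y^*)$, where $\psi$ is odd and almost everywhere continuous.

The vector $Y^*$ is standard Gaussian, and deleting any one entry changes it by $O_P(\sqrt{\log n/n})$, uniformly. So B1 and C hold. Condition A holds if $\psi(Z)$ is not concentrated on a hyperplane.

Given the indices, $(Z_n,Y^{*1},\ldots,Y^{*B})$ is Gaussian. In each coordinate, the correlation of $Z_n$ and $Y^{*b}$ tends to $\rho$ in probability, and that of two different $Y^{*b}$ tends to $\rho^2$. Hence
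\begin{equation}\label{joint}
\big(Z_n,(V^{*b})_{b\le B}\big)\Rightarrow\big(Z,(\psi(\rho Z+\sqrt{1-\rho^2}\,Z^b))_{b\le B}\big),
\end{equation}
with independent $Z,Z^1,\ldots,Z^B$. Expanding the square and using \eqref{joint} with $B=2$, we get for every bounded continuous $\phi$
\begin{equation}\label{cond}
\EE\Big(\int\phi\,d\mu_n-T_\rho(\phi\circ\psi)(Z_n)\Big)^2\to0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{sharp}]
For (i) take $N=d$ and $\psi(y)=y$. In (ii), each resample is an i.i.d.\ sample, so the central limit theorem gives \eqref{joint} and \eqref{cond} with $\psi(y)=y$ and $\rho^2=1/2$.

If the exponential moments are bounded, as they are in (i), truncation in \eqref{cond} shows that, for $\widehat\mu_n=\mu_n$ and each $t$,
$$
\log\int e^{t'v}\,\widehat\mu_n(dv)-\rho\,t'Z_n\to(1-\rho^2)|t|^2/2\quad\text{in probability.}
$$
For a slowly growing $B_n$, the same holds for all rational $t$ by \eqref{joint}, the law of large numbers and a diagonal argument. By convexity, the Legendre transforms converge too:
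$$
2I_{\widehat\mu_n}(\theta)-\frac{|\theta-\rho Z_n|^2}{1-\rho^2}\to0
$$
in probability, uniformly on compact sets. This proves (ii).

In (i), if $|\theta_n|\to\infty$ along a subsequence, convexity gives $I_{\mu_n}(\theta_n)\to\infty$ in probability. If $\theta_n\to\theta$ along a subsequence, the probability in (i) tends to $\PP(|Z-\theta/\rho|^2\le x)\le\PP(\chi^2_d\le x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{neg}]
(i) Let $P$ be uniform on $[0,1]$ and $V=k\min_ly_l$. The limit distribution is exponential, so A holds. Suppose that $\theta_n$ is bounded above along a subsequence. Then the event $k\min_{i\le n}X_i>\theta_n$ has probability bounded away from zero, and on this event $I_{\mu_n}(\theta_n)=\infty$. If instead $\theta_n\to\infty$, then $\EE e^{V^*/2}\le2$ gives $I_{\mu_n}(\theta_n)\ge\theta_n/2-O_P(1)$. In both cases \eqref{wilks} fails.

(ii) Take $N=1$ and $\psi={\rm sign}$. By \eqref{cond}, the mean of $\mu_n$ converges in distribution to $b=2\Phi(Z)-1$, which is uniform on $[-1,1]$. Jointly, the variance converges to $1-b^2$. The limiting probability is $\PP(|b|\le r\sqrt{1-b^2})=r/\sqrt{1+r^2}$.

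(iii) Take $N=3$, a large odd integer $m$, and $\delta=m^{-3/2}$. Let $\varphi$ be the polar angle of $(y_1,y_2)$. Let $\psi(y)$ be the vector $(y_1,y_2)$ rotated through the angle $\delta\,{\rm sign}(y_3)\sin m\varphi$. This map is odd and positively homogeneous.

Let $\mu_z$ be the distribution of $\psi(z+Z')$, where $Z'$ is standard Gaussian. By \eqref{cond}, the random measure $\mu_n$ converges in distribution to $\mu_Z$, up to a change of scale. The map $\mu\mapsto D_\mu(0)$ is upper semicontinuous. So it suffices to show that $\PP(D_{\mu_Z}(0)\ge\Phi(-r))<\PP(\chi^2_2\le r^2)$.

Put $s=|(z_1,z_2)|$ and $b=2\Phi(z_3)-1$. Let $f$ be the density of the angle $\varphi$ of $z+Z'$; it is smooth and positive. For a suitable $a_0$ we have $\int_a^{a+\pi}f=\Phi(-s\cos(a-a_0))$.

The rotation changes angles by at most $\delta$. Hence $D_{\mu_z}(0)\le2\Phi(-s\cos\delta)$. This is less than $\Phi(-r)$ for $s>r_1$, where $r_1$ depends only on $r$.

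Now let $s\le r_1$. Consider the half-plane of angles $[a,a+\pi]$. Since $m$ is odd, the preimage of this arc under the rotation is longer at each end by $\delta\,{\rm sign}(y_3)\sin ma+O(m\delta^2)$. So the half-plane has $\mu_z$-measure
$$
\Phi(-s\cos(a-a_0))+\delta\,b\,(f(a)+f(a+\pi))\sin ma+O(m^{-2}),
$$
uniformly in $a$, $z_3$ and $s\le r_1$. Choose $a$ within $2\pi/m$ of $a_0$ so that $b\sin ma=-|b|$. We get
$$
D_{\mu_z}(0)\le\Phi(-s)-c_1\delta|b|+c_2m^{-2},
$$
where $c_1,c_2>0$ depend only on $r$.

For $z=Z$, the variables $s$ and $b$ are independent, and $s^2$ is distributed as $\chi^2_2$. The variable $\Phi(-s)$ has a smooth positive density near $\Phi(-r)$. Therefore, with some $c_3>0$,
$$
\PP\big(D_{\mu_Z}(0)\ge\Phi(-r)\big)\le\PP(\chi^2_2\le r^2)-c_3m^{-3/2}+O(m^{-2}).
$$
It remains to take $m$ large.
\end{proof}

\bigskip
\noindent{\bf Abstract.} Consider a statistic of i.i.d.\ observations with values in $R^d$, $d$ fixed. Assume that its value on a resample is tight and nondegenerate after normalization, and that no single observation asymptotically influences the resampling distribution. We prove that twice the Cram\'er rate function of the half-sample distribution, taken at a suitable nonrandom point, is asymptotically stochastically bounded by $\chi^2_d$. For Efron's bootstrap with resample size $\nu n$, the sharp bound is $(e^\nu-1)\chi^2_d$. Under a reflection symmetry of the model and the estimator, or of a Gaussian limit, the point is the centre of symmetry. This gives confidence regions without differentiability, bootstrap consistency or a known rate of convergence. The proof combines a Gaussian representation of resampling distributions with Gromov's waist inequality.

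\end{document}
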